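# POLYNOMIAL-SIZE LINEAR RELAXATIONS FOR UNIVARIATE MULTIPLICATIVE PROBLEMS AND EQUALLY SPACED CYCLIC POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the size of a single linear program that relaxes every product of $p$ affine functions of one variable $t\in[0,1]$. On a grid of $N$ equally spaced points, the exact relaxation is a cyclic polytope. We prove that it has an extended formulation with $(p\log N)^{O(1)}$ inequalities, which a randomized algorithm constructs in polynomial time with high probability. The previous bound was $O(\log N)^{\lfloor p/2\rfloor}$. For every fixed $p\ge4$, we show that the least number of inequalities is $(\log N)^{2+o(1)}$. Both size bounds also hold, with $1/\epsilon$ in place of $N$, for $\epsilon$-accurate relaxations on the whole interval. The constructions merge the branch-and-bound trees of all facets into one linear program.

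**Key words:** *multiplicative problem, linear relaxation, cyclic polytope, extension complexity, branch-and-bound*

**Mathematics Subject Classification:** *90C26, 90C05, 52B12*

## 1 Introduction

Consider the family of problems

$$(\mathrm{UMP}):\quad \min\ f(t)=\prod_{j=1}^{p}(c_jt+d_j)\quad\text{s.t.}\quad t\in[0,1],$$

where $p\ge2$ and the $c_j,d_j$ are real. Every such product, and every sum of such products, is an affine function of $(t,t^2,\dots,t^p)$. The tightest common convex relaxation of the family, and its discrete version for $N>p$, are therefore

$$M_p=\operatorname{conv}\{(t,\dots,t^p):t\in[0,1]\},\qquad C_p(N)=\operatorname{conv}\{(t,\dots,t^p):t=0,\tfrac1N,\dots,\tfrac{N-1}N\}.$$

The second set is the cyclic polytope with equally spaced nodes.

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities describing a polyhedron that maps affinely onto $Q$. Equations are not counted. Let $\operatorname{lr}_p(\epsilon)$ be the least extension complexity of a polytope that contains $M_p$ and lies within $\ell_\infty$-distance $\epsilon$ of it. The polytope $C_p(N)+[-p/N,p/N]^p$ shows that

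$$\operatorname{lr}_p(p/N)\le \operatorname{xc}(C_p(N))+2p.\tag{1.1}$$

Our starting point is the method of Jiao, Wang and Shen [9] for products of powers of affine functions. They bisect the range of each image variable, bound the logarithm on each half, and rewrite the piecewise bounds as one linear program. For positive exponents this rewriting is not an equivalence, because a minimum of two affine functions is concave. A linear relaxation cannot be tighter than the convex hull. Their idea nevertheless raises a question: can one small linear program hold the bounds from exponentially many pieces, for all objectives at once, and so attain the convex hull?

Earlier work falls into two groups. On the constructive side, Ben-Tal and Nemirovski [3] approximated the disc with $O(\log(1/\epsilon))$ inequalities. Bogomolov, Fiorini, Maksimenko and Pashkovich [4] proved
$$\operatorname{xc}(C_p(N))\le O(\log N)^{\lfloor p/2\rfloor}.$$
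This is the closest result to ours and, to our knowledge, the best previous bound. It is worse than the trivial bound $N$ once $p$ exceeds a constant multiple of $\log N/\log\log N$. The recent paper [17] obtains virtual formulations from efficient optimization, but these use a Minkowski difference of two polytopes.

On the side of obstructions, $\operatorname{xc}(C_p(N))$ is at least $p$ and at least $\log_2N$ [7]. Fiorini, Kaibel, Pashkovich and Theis [5] showed that rectangle covering arguments cannot give more than $O(p^2\log N)$. Averkov [1] showed that exact semidefinite descriptions of moment cones need blocks whose order grows with the degree. Some restriction on the nodes is necessary, since polygons with $N$ vertices on a conic can have extension complexity of order $\sqrt N$ [11].

We prove the following results.

(i) $\operatorname{xc}(C_p(N))\le(p\log N)^{C}$ for an absolute constant $C$. A randomized polynomial-time algorithm finds such a formulation with probability at least $1-2/N$ (Theorem 3.4).

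(ii) $\operatorname{lr}_p(\epsilon)\le(p\log(1/\epsilon))^{O(1)}$ for $\epsilon\le1/4$. For real exponents, a similar bound holds for the logarithmic objective of [9], provided that the factors are positive and depend on one common variable. That bound also involves the logarithm of their range (Corollary 3.5).

(iii) For each fixed $p\ge4$, we have $\operatorname{xc}(C_p(N))=(\log N)^{2+o(1)}$ and $\operatorname{lr}_p(\epsilon)=(\log(1/\epsilon))^{2+o(1)}$ (Theorems 4.1 and 4.2). Thus the exponent in [4] is right for $p\le5$, and the true exponent then stops growing.

The proofs use Yannakakis's factorization method [18], Bernstein bounds [6], products of constraints as in Sherali and Adams [15], modular fingerprints [10], and Newman's sampling argument [13]. The new step is to recognize an interval by a cheap test whose errors occur only where the polynomial is much larger. The surplus at those points pays for the errors.

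Section 2 derives the piecewise bounds. Section 3 constructs the linear program and proves (i) and (ii). Section 4 proves (iii), and Section 5 concludes.

## 2 Piecewise Bounds and Linear Relaxations

Throughout, $\log$ denotes $\log_2$. If $2^n\le N<2^{n+1}$, then $C_p(N)$ is the convex hull of two affine copies of the polytope with $2^n$ nodes. By Balas's theorem [2], the convex hull of polytopes $Q_i$ has extension complexity at most $\sum_i(\operatorname{xc}(Q_i)+1)$, through an explicit formulation. The case $N\le2p$ is trivial. We may therefore assume $N=2^n>p$. Put $G=\{0,1/N,\dots,1-1/N\}$.

A facet of $C_p(N)$ contains at least $p$ vertices. After scaling, it is given by a *facet polynomial*
$$P(t)=\pm\prod_{i=1}^p(t-z_i),\qquad z_i\in G,\qquad P\ge0\text{ on }G.$$
For $\nu\in\mathbb R^G$, whose entries may be negative, write $\nu(f)=\sum_{t\in G}\nu_tf(t)$.

**Lemma 2.1.** *Let $\Phi$ be a finite set of nonnegative functions on $G$. Suppose that every solution of*
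$$(\mathrm{LP}):\quad \nu(1)=1,\qquad \nu(\phi)\ge0\quad(\phi\in\Phi)$$
*satisfies $\nu(P)\ge0$ for every facet polynomial $P$. Then $\operatorname{xc}(C_p(N))\le|\Phi|$.*

*Proof.* The image of (LP) under $\nu\mapsto(\nu(t),\dots,\nu(t^p))$ satisfies all facet inequalities. It contains all vertices, since point masses are feasible. □

A *node* $v$ of level $|v|=\ell\le n$ is a dyadic interval $[t_v,t_v+r_v)\subseteq[0,1)$ with $r_v=2^{-\ell}$. Its children are its two halves. We write $a\preceq v$ if $a$ is an ancestor of $v$, counting $v$ as its own ancestor.

For $t\in G$, let $x_1,\dots,x_n$ be its binary digits, and let $\xi_\ell(t)$ be the fractional part of $2^\ell t$. Define functions on the whole of $G$ by
$$B_{\ell,j}=\binom pj\xi_\ell^j(1-\xi_\ell)^{p-j}\quad(0\le j\le p),\qquad P_v=P(t_v+r_v\xi_{|v|}).$$
Let $\mathcal B_\ell$ be the convex cone generated by the $B_{\ell,j}$. It contains the constant $1$. If $u$ is a child of $v$, then

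$$P_v=P_u\quad\text{wherever }x_{|u|}\text{ equals the last digit of }u.\tag{2.1}$$

At level $n$, the function $P_v$ is the nonnegative constant $P(t_v)$.

Fix a facet polynomial $P$. Call $v$ *open* if $|t_v-z_i|\le5pr_v$ for some $i$. The node $[0,1)$ is open, parents of open nodes are open, and each level has at most $11p^2$ open nodes. A non-open child of an open node is *fathomed*. The open and fathomed nodes form the branch-and-bound tree of $P$.

To measure the size of $P$ near a node, put
$$W(x,r)=\prod_{i=1}^p(r+|x-z_i|),\qquad w_v=W(t_v,5r_v).$$
We call $w_v$ the *weight* of $v$. The triangle inequality gives

$$W(x,r)\le W(y,r+|x-y|).\tag{2.2}$$

**Lemma 2.2.** *For every node $v$, the following hold.*

(i) *$W(x,4r_v)\le w_v$ for $x\in v$. In particular, $w_u\le w_v$ for each child $u$ of $v$.*

(ii) *$w_v\pm P_v\in\mathcal B_{|v|}$. If $v$ is fathomed, then $P_v-w_v/8\in\mathcal B_{|v|}$.*

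(iii) *If $v$ is open and $\lambda\ge5$, then $W(t_v,\lambda r_v)\ge\lambda w_v/(10p)$.*

*Proof.* (i) Apply (2.2), and note that $5r_u\le4r_v$.

(ii) Expand the product defining $P_v$ in the functions $B_{|v|,j}$. Each coefficient is an average of numbers $\pm\prod_i(e_i-z_i)$, where each $e_i$ is an endpoint of $v$ and the sign is that in the definition of $P$. These numbers have modulus at most $w_v$. If $v$ is fathomed, they have the sign of $P(t_v)>0$, and are at least
$$\prod_i(|t_v-z_i|-r_v)\ge\Big(\frac{5p-1}{5p+5}\Big)^pw_v\ge(1+2/p)^{-p}w_v\ge w_v/8.$$

(iii) The factor belonging to a zero within distance $5pr_v$ of $t_v$ is multiplied by at least $\lambda/(5+5p)$. No factor decreases. □

**Remark 2.3.** By Lemma 2.2, the functions $\mathbf 1_vB_{|v|,j}$ satisfy the hypothesis of Lemma 2.1. One facet needs only polynomially many of them, but all facets together may need exponentially many. We will replace the indicators $\mathbf 1_v$ by functions from a small common family.

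## 3 The Linear Program and its Complexity Analysis

In this section, $m$ is the least integer with $2^m\ge2000p^3n^3$, and
$$\mu=2^m/(10p)\ge200p^2n^3.$$
If $|v|>m$, then $v'$ denotes the ancestor of $v$ of level $|v|-m$.

### 3.1 Branching tests

For a prime $q$, put $H_l(t)=\lfloor2^lt\rfloor\bmod q$ and $H(a)=H_{|a|}(t_a)$. Say that $q$ *suits* $P$ if distinct open nodes of the same level have distinct residues $H(a)$.

**Lemma 3.1.** *One of the first $61p^4n^2$ primes suits $P$.*

*Proof.* There are fewer than $61p^4n$ pairs of open nodes of equal level. For each pair, the difference of the indices is less than $2^n$, so it has fewer than $n$ prime divisors. □

A *test* is a function $I=\prod_{l=0}^n\mathbf 1[H_l\in A_l]$, specified by sets $A_l\subseteq\mathbb Z_q$. It *rejects* a node $a$ if $H(a)\notin A_{|a|}$. Its *truncation* $I^{(l)}$ keeps only the factors of levels at most $l$. We will often use the test
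$$E_a=\mathbf 1[H_{|a|}=H(a)].$$

### 3.2 Region reduction by random filters

A *random filter* is a test generated as follows. Start with all $A_l=\mathbb Z_q$, a position $l=0$ and a step $h=1$. Perform $\lceil C_0\log(pn)\rceil$ operations, each chosen independently and uniformly from this list:

- double $h$;
- halve $h$ if $h>1$;
- replace $l$ by $\min\{l+h,n\}$;
- *thin* $A_l$, deleting each residue independently with probability $1/2$;
- do nothing.

Let $v$ be open with $|v|>m$, and let $F$ be a filter. The *reduced tree* of $(v,F)$ is obtained by branching from $[0,1)$ and stopping at each node that is fathomed, is rejected by $F$, or has level $|v'|$. Call $F$ *good for $v$* if:

- it rejects no ancestor of $v$, and $A_l=\mathbb Z_q$ for $l\ge|v'|$;
- every node of the reduced tree, including every leaf, has weight at least $\mu w_v$.

**Theorem 3.2.** *There are absolute constants $C_0,C_1$ with the following property. If $q$ suits $P$, and $v$ is open with $|v|>m$, then a random filter is good for $v$ with probability at least $(pn)^{-C_1}$.*

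*Proof.* Put $k=|v'|$ and $\theta=W(t_v,2^{-k})$. Lemma 2.2(iii) gives $\theta\ge\mu w_v$. The function
$$D(x,r)=\frac{\partial\log W(x,r)}{\partial\log r}=\sum_{i=1}^p\frac r{r+|x-z_i|}$$
is nondecreasing in $r$. Hence, for $h\ge0$,

$$hD(x,2^{-h}r)\le\log\frac{W(x,r)}{W(x,2^{-h}r)}\le hD(x,r).\tag{3.1}$$

Some zero of $P$ lies within $5pr_v\le2^{-k}$ of $t_v$, so $D(t_v,2^{-k})\ge1/2$.

*(a) Choice of levels.* Start from $k_0=0$, and write
$$\rho_j=2^{-k_j},\qquad U_j=\log\frac{W(t_v,\rho_j)}\theta,\qquad D_j=D(t_v,\rho_j).$$
While $k_j<k$, let $h_j$ be the largest power of two not exceeding $\max\{1,U_j/(4D_j)\}$, and set $k_{j+1}=k_j+h_j$. By (3.1),
$$1/2\le U_j\le(k-k_j)D_j\le pn\qquad\text{when }k_j<k.$$
Thus $h_j\le k-k_j$, and the process ends with $k_s=k$ for some $s$. Both $U_j$ and $D_j$ are nonincreasing, and $1/2\le D_j\le p$. Also,

$$U_j-U_{j+1}\ge h_jD_{j+1}\ge\frac{U_jD_{j+1}}{8D_j}.\tag{3.2}$$

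With $\beta=D_{j+1}/D_j\le1$, this gives
$$U_{j+1}D_{j+1}\le\beta(1-\beta/8)U_jD_j\le\tfrac78U_jD_j.$$
Therefore $s=O(\log(pn))$. This product potential comes from Radzik's analysis of the discrete Newton method [14].

For $j+1<s$ we have
$$|\log h_{j+1}-\log h_j|\le1+\log(U_j/U_{j+1})+\log(D_j/D_{j+1}).$$
These bounds sum to $O(\log(pn))$, and $h_0\le n$. Put
$$b_j=\lceil15+2\log(D_{j-1}/D_{j+1})\rceil\qquad(1\le j<s).$$
The $b_j$ also sum to $O(\log(pn))$. For $C_0$ large enough, some sequence of operations therefore thins each $A_{k_j}$ exactly $b_j$ times and thins nothing else. That sequence is drawn with probability $(pn)^{-O(1)}$. We condition on it.

*(b) Critical nodes.* Let $x\in G\setminus v'$. Let $i<s$ be the last index for which $x$ and $t_v$ lie in the same node of level $k_i$. Since $|x-t_v|<\rho_i$, we have
$$W(x,2\rho_i)\ge W(t_v,\rho_i),\qquad D(x,2\rho_i)\le2D_i.$$
Write $V_j=\log(W(x,4\rho_j)/\theta)$. By (3.1) and the choice of $h_i$,
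$$V_{i+1}\ge U_i-2(h_i-1)D_i\ge U_i/2\ge U_{i+1}/2.$$
Let $j$ be the first index with $i<j<s$ and

$$D(x,4\rho_j)>D_{j+1}/2.\tag{3.3}$$

Put $j=s$ if there is none. For $i<l<j$, (3.1) and (3.2) give
$$V_l-V_{l+1}\le h_lD_{l+1}/2\le(U_l-U_{l+1})/2.$$
Hence $V_j\ge U_j/2\ge0$. By Lemma 2.2(i), the node of level $k_j$ containing $x$ has weight at least $\theta$. If $j<s$, call this node *critical of type $(i,j)$*.

Lemma 2.2(i) also gives $w_{v'}\ge\theta$. So every point of $G$ lies in a node of weight at least $\theta$ that is critical or has level $k$. The reduced tree never branches at a non-open node, and weights do not increase along a path. It therefore suffices that $F$ reject an ancestor of every open critical node and no ancestor of $v$.

*(c) Counting critical nodes.* Suppose that there are $L\ge1$ critical nodes of type $(i,j)$. Choose one point satisfying (3.3) in each. For a zero $z$ of $P$, let $S_z$ be the sum of $4\rho_j/(4\rho_j+|x-z|)$ over the chosen points $x$. We claim that

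$$S_z\le48\sqrt L\,\frac{\rho_i}{\rho_i+|t_v-z|}.\tag{3.4}$$

The $l$-th nearest chosen point is at distance at least $(l-2)\rho_j/2$ from $z$. Thus $S_z\le\sum_{l\le L}8/l\le16\sqrt L$, which proves (3.4) when $|t_v-z|\le2\rho_i$. Otherwise each chosen point satisfies $|x-z|\ge(\rho_i+|t_v-z|)/3$, and (3.4) follows from $L\rho_j\le\rho_i$.

Summing (3.4) over the zeros gives $LD_{j+1}/2\le48\sqrt LD_i$. Hence

$$L\le2^{14}(D_i/D_{j+1})^2.\tag{3.5}$$

*(d) Probability of success.* The filter rejects no ancestor of $v$ with probability $2^{-\sum b_j}=(pn)^{-O(1)}$. Condition on this event too.

Let $a$ be an open critical node of type $(i,j)$. Its ancestors of levels $k_{i+1},\dots,k_j$ are open and differ from those of $v$. Since $q$ suits $P$, their residues differ as well. The probability $\pi_a$ that none of them is rejected therefore satisfies
$$\pi_a=2^{-(b_{i+1}+\dots+b_j)}\le2^{-15(j-i)}\Big(\frac{D_jD_{j+1}}{D_iD_{i+1}}\Big)^2\le2^{-15(j-i)}\Big(\frac{D_{j+1}}{D_i}\Big)^2.$$
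Each $\pi_a$ is at most $1/2$, and (3.5) gives $\sum_a\pi_a\le s$.

Harris's inequality [8] says that increasing events in independent bits occur together with probability at least the product of their probabilities. Rejection is increasing in the remaining deletion bits. So all open critical nodes have a rejected ancestor with probability at least $\prod_a(1-\pi_a)\ge4^{-s}=(pn)^{-O(1)}$. □

### 3.3 Construction algorithm

The algorithm receives only $p$ and $n$. It carries out Steps 1–3 for each of the first $61p^4n^2$ primes $q$.

**Step 1.** Draw $\lceil4(pn)^{C_1+1}\rceil$ independent random filters. Add the trivial filter, which has all $A_l=\mathbb Z_q$.

**Step 2.** Form all tests
$$F\cdot\prod_{l=k}^{\ell}\mathbf 1[H_l=c_l].$$
Here $F$ is a filter from Step 1, $0\le k\le\ell\le\min\{n,k+m\}$, and the residues satisfy $c_{l+1}-2c_l\in\{0,1\}$ in $\mathbb Z_q$. Let $\mathcal T_q$ consist of these tests and their truncations.

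**Step 3.** Put into $\Phi$ every product $\psi B_{\ell,j}$, where $\psi$ is a $\{0,1\}$-valued function of at most five tests in $\mathcal T_q$.

**Step 4.** Return (LP).

For given $k$ and $\ell$, there are at most $q2^m$ residue sequences in Step 2. Hence $|\Phi|=(pn)^{O(1)}$.

### 3.4 Exactness of the linear program

**Theorem 3.3.** *With probability at least $1-2^{-n}$, every solution $\nu$ of (LP) satisfies $\nu(P)\ge0$ for every facet polynomial $P$.*

*Proof.* Fix a suitable prime for each $P$. There are at most $2^{pn+n+1}$ pairs $(P,v)$. By Theorem 3.2, each pair with $v$ open and $|v|>m$ lacks a good filter with probability at most $e^{-4pn}$. So, with probability at least $1-2^{-n}$, all such pairs have one. Assume this, and fix $P$ and $\nu$.

By Step 3, $\nu$ preserves every pointwise inequality that involves at most five tests of $\mathcal T_q$. Being linear, it also preserves all identities.

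For each open node $v$, define the test
$$I_v=\prod_{a\preceq v}E_a\quad\text{if }|v|\le m,\qquad I_v=F_v\prod_{v'\preceq a\preceq v}E_a\quad\text{if }|v|>m,$$
where $F_v$ is good for $v$. The test of $[0,1)$ is the constant $1$.

For a child $u$ of an open node $v$, put $J_u=I_vE_u$. Where $I_v=1$, the condition $E_u=1$ says exactly that $x_{|u|}$ is the last digit of $u$. Summing over the two children and using (2.1), we get

$$I_v=\sum_uJ_u,\qquad I_vP_v=\sum_uJ_uP_u.\tag{3.6}$$

Let $\mathcal F$ be the set of fathomed nodes, and $\mathcal O$ the set of open nodes of positive level. Telescoping (3.6) gives
$$P=\sum_{u\in\mathcal F}J_uP_u+\sum_{u\in\mathcal O,\,|u|=n}I_uP_u+\sum_{u\in\mathcal O}(J_u-I_u)P_u.$$
Define the nonnegative numbers
$$\Gamma=\sum_{u\in\mathcal F}w_u\,\nu(J_u),\qquad\Delta=\sum_{u\in\mathcal O}w_u\,\nu(|J_u-I_u|).$$
Lemma 2.2(ii) and Step 3 yield

$$\nu(P)\ge\Gamma/8-\Delta.\tag{3.7}$$

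It remains to prove $\Delta\le\Gamma/8$. Put $\tau=(\Gamma+\Delta)/\mu$.

First, let $v$ be open with $|v|>m$. Telescoping the first identity of (3.6) over the reduced tree of $(v,F_v)$ gives
$$1=\sum_{a\text{ open leaf}}I_a+\sum_{a\in\mathcal F}J_a+\sum_{a\in\mathcal O}(J_a-I_a),$$
where all three sums are restricted to that tree. One open leaf is $v'$. Any other open leaf $a$ is rejected by $F_v$, or has the level of $v'$ and a different residue. Since $I_a\le E_a$, in both cases $I_aI_v=0$.

Multiply the identity by $I_v$ and apply $\nu$. Use $I_vJ_a\le J_a$ and $I_v(J_a-I_a)\le|J_a-I_a|$, each of which involves at most four tests. All weights in the reduced tree are at least $\mu w_v$, so

$$\nu\big(I_v(1-I_{v'})\big)\le\tau/w_v.\tag{3.8}$$

Next, let $v$ be any open node and let $a\preceq v$. If $|a|\ge|v|-m$, then $I_v(1-E_a)=0$. Otherwise,
$$I_v(1-E_a)\le I_v(1-I_{v'})+I_{v'}(1-E_a).$$
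Iterating this inequality, with (3.8) and $w_{v'}\ge w_v$, gives

$$\nu\big(I_v(1-E_a)\big)\le n\tau/w_v.\tag{3.9}$$

Finally, let $u\in\mathcal O$ have parent $v$, and let $a_l$ be its ancestor of level $l$. Since $I_u\le E_u$,
$$|J_u-I_u|=I_u(1-I_v)+J_u(1-I_u).$$
For $y\in\{u,v\}$, the test $I_y$ rejects no ancestor of $y$ and imposes no condition after level $|y|$. Therefore
$$1-I_y=\sum_{l=1}^{|y|}\big(I_y^{(l-1)}-I_y^{(l)}\big),\qquad I_y^{(l-1)}-I_y^{(l)}\le1-E_{a_l}.$$
After multiplication by $I_u$ or $J_u$, each of these inequalities involves at most five tests. Since $J_u\le I_v$ and $J_u(1-E_u)=0$, (3.9) gives
$$\nu(|J_u-I_u|)\le\sum_{l=1}^{|v|}\Big[\nu\big(I_u(1-E_{a_l})\big)+\nu\big(I_v(1-E_{a_l})\big)\Big]\le\frac{2n^2\tau}{w_u}.$$
Now $|\mathcal O|\le11p^2n$, so $\Delta\le22p^2n^3\tau\le(\Gamma+\Delta)/9$. Hence $\Delta\le\Gamma/8$, and (3.7) finishes the proof. □

### 3.5 Computational complexity

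**Theorem 3.4.** *There is an absolute constant $C$ such that*
$$\operatorname{xc}(C_p(N))\le(p\log N)^C\qquad\text{for all }N>p\ge2.$$
*A randomized algorithm, running in time polynomial in $p$ and $\log N$, writes a rational formulation of this size. Its projection always contains $C_p(N)$, and equals $C_p(N)$ with probability at least $1-2/N$.*

*Proof.* The size bound and the probability follow from Lemma 2.1 and Theorem 3.3. It remains to eliminate the $N$ variables of (LP). Put
$$y(t)=\big(1,t,\dots,t^p,(\phi(t))_{\phi\in\Phi}\big).$$
We may replace $\nu$ by the vector $\nu(y)$, constrained to lie in the span of $\{y(t):t\in G\}$. So we need only compute a basis of this span.

Each coordinate of $y(t)$ can be evaluated by reading the digits of $t$ in order. The state consists of the current residue and five bits recording which tests have failed. In the block of coordinates indexed by the state, we store the powers $0,\dots,p$ of the partial sum for $\xi_\ell$. All other blocks are zero. Reading a digit acts linearly on this vector. Hence
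$$y(t)=Y\,Y_n(x_n)\cdots Y_1(x_1)\,y_0$$
for explicit rational matrices of polynomial size.

As in Tzeng's algorithm [16], keep at each level a set of digit strings whose vectors form a basis of the span at that level. Extend them by both digits and select a new basis. Every retained vector belongs to an actual digit string, so its encoding length is polynomial. At level $n$, apply $Y$. □

The second part of the next corollary concerns the logarithmic objective of [9].

**Corollary 3.5.** *Let $0<\epsilon\le1/4$.*

(i) *$\operatorname{lr}_p(\epsilon)\le(p\log(1/\epsilon))^{O(1)}$.*

(ii) *Suppose that each $c_jt+d_j$ is positive on $[0,1]$, with ratio of maximum to minimum at most $R\ge2$. Then the convex hull of the curve*
$$\big(t,\ \ln(c_1t+d_1),\ \dots,\ \ln(c_pt+d_p)\big),\qquad t\in[0,1],$$
*is within $\ell_\infty$ Hausdorff distance $\epsilon$ of a polytope of extension complexity at most $\log R\cdot(\log(1/\epsilon))^{O(1)}$. This bound does not depend on $p$.*

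*Proof.* Part (i) follows from (1.1) and Theorem 3.4.

For (ii), the zeros of the factors are at distance at least $1/R$ from $[0,1]$. Cut the interval at $2^{-i}$ and $1-2^{-i}$ for $1\le i\le\lceil\log R\rceil$. Each piece is no longer than its distance from any zero.

Parametrize a piece affinely by $\zeta\in[-1,1]$. Each logarithm becomes a constant plus $\ln(1+\alpha_j\zeta)$ with $|\alpha_j|\le1/3$. Replace it by its Taylor polynomial of degree $O(\log(1/\epsilon))$, and restrict $\zeta$ to $O(1/\epsilon)$ equally spaced values. This moves the curve by at most $\epsilon$ in Hausdorff distance. The resulting convex hull is an affine image of an equally spaced cyclic polytope. Apply Theorem 3.4 to each piece and Balas's theorem to their union. □

Thus one feasible region gives $\min_t\sum_j\gamma_j\ln(c_jt+d_j)$ within $\epsilon\sum_j|\gamma_j|$, for all real exponents $\gamma_j$ at once.

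## 4 The Sharp Exponent for a Fixed Number of Factors

In this section, $p$ is fixed, $n$ is large, and implied constants may depend on $p$.

### 4.1 Upper bound

Here we use a dynamic programming certificate, in the spirit of [12], whose states are shared among many facets.

**Theorem 4.1.** *For fixed $p$, we have $\operatorname{xc}(C_p(N))\le(\log N)^2(\log\log N)^{O(1)}$ as $N\to\infty$.*

*Proof.* Fix a facet polynomial $P$. For two zeros $z,z'$, put $\lambda(z,z')=\lfloor\log(1/|z-z'|)\rfloor$ if $z\ne z'$, and put $\lambda(z,z)=n$.

*(a) Checkpoints.* For each value $\lambda$ of this function and each $\ell\ge\lambda$, let $\delta$ be the largest power of two not exceeding $\max\{1,(\ell-\lambda)/(4p)\}$. Let $K(\lambda,\ell)$ be the set of multiples of $\delta$ in $[\lambda,\ell]$. It has at most $8p+1$ elements. Let $K_\ell$ be the union of these sets over the at most $p^2$ values $\lambda\le\ell$. Then:

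- $K_{\ell+1}\subseteq K_\ell\cup\{\ell+1\}$, because $\delta$ is nondecreasing in $\ell$.
- $\bigcup_\ell K_\ell$ has $O(\log n)$ elements, because the sets with the same $\lambda$ and $\delta$ are nested.
- For given $\ell$, only $(\log n)^{O(1)}$ sets $K_\ell$ occur as $P$ varies, because $K(\lambda,\ell)$ is determined by $\ell$, $\delta$ and its cardinality.

*(b) States.* There are $O(\log n)$ pairs of open nodes whose common level belongs to $\bigcup_\ell K_\ell$. Choose an integer $R=O(\log n)$, independent of $P$, that exceeds twice this number.

There is a list of $4Rn$ vectors $\sigma\in\mathbb Z_R^n$ such that each nonzero vector of $\{-1,0,1\}^n$ is orthogonal modulo $R$ to at most $8n$ of them. Indeed, for a random list, Chernoff's bound gives each nonzero vector a failure probability of at most $e^{-4n/3}<3^{-n}$. Fix one such list for all $P$. For some $\sigma$ in the list, the values
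$$\eta_l=\sum_{i\le l}\sigma_ix_i\bmod R$$
then separate all the above pairs, each at its own level $l$.

Let $m$ now be the least integer with $2^m\ge12p(22p)^{4p}$. The *state* of a node of level $\ell$ consists of its last $\min\{m,\ell\}$ digits and the values $\eta_l$ for $l\in K_\ell\cup\{\ell\}$. The state of a child is determined by the state of its parent and the new digit.

*(c) Comparison within a state.* Let $v$ be open of level $\ell$, and let $a\ne v$ have the same level and state. We claim that $a$ has a fathomed ancestor $u$ with $w_u\ge8w_v$.

Let $b$ be the deepest open ancestor of $a$, and let $e=|b|$. Choose zeros $z$ and $z'$ witnessing that $v$ and $b$ are open. Put $\lambda=\lambda(z,z')$, $g=\min\{e,\lambda\}$ and $d=\ell-g$. For every $x\in b$,

$$|x-t_v|\le(1+5p)2^{-e}+2^{-\lambda}+5p2^{-\ell}\le12p2^{-g}.\tag{4.1}$$

Equality of the stored digits gives $|t_a-t_v|\ge2^{m-\ell}$. Hence $2^d\ge(22p)^{4p}$.

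Suppose that $e-g>d/(2p)$. Then $g=\lambda<e$, and so $z\ne z'$. The set $K_\ell$ contains a level $k$ with
$$\lambda+d/(4p)\le k\le\lambda+d/(2p)<e.$$
The ancestors of $a$ and $v$ of level $k$ are open and have the same value of $\eta_k$, so they coincide. This gives $|z-z'|\le11p2^{-k}\le2^{-\lambda-1}$, contrary to the definition of $\lambda$.

Thus $e-g\le d/(2p)$. In particular $e<\ell$, so $a$ has a fathomed ancestor $u$ of level $e+1$. By (4.1), (2.2) and Lemma 2.2(iii),
$$w_u\ge\Big(\frac{2^{g-e}}{6p}\Big)^pW(t_u,13p2^{-g})\ge\frac{2^{-d/2}}{(6p)^p}W(t_v,2^{-g})\ge\frac{2^{d/2}}{10p(6p)^p}w_v\ge8w_v.$$

*(d) The certificate.* Put $\pi_a=P_a$ if $a$ is open. Otherwise let $\pi_a$ be the constant $w_u/8$, where $u$ is the fathomed ancestor of $a$.

Each state occurring at level $\ell$ has a representative $a^*$ such that $\pi_a-\pi_{a^*}\in\mathcal B_\ell$ for all nodes $a$ in that state. If the state contains an open node, take that node and use (c) with Lemma 2.2(ii). Otherwise take a node with the least constant.

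Define $f_\ell(t)=\pi_{a^*}(t)$, where $a^*$ represents the state of the level-$\ell$ node containing $t$. Then $f_0=P$, and $f_n$ is a nonnegative constant on each state.

Consider the set $S\subseteq G$ on which the level-$\ell$ state and the digit $x_{\ell+1}$ take given values. Let $a$ represent that state, and let $c$ be its child with that digit. Let $c^*$ represent the state of $c$. On $S$,
$$f_\ell-f_{\ell+1}=(\pi_a-\pi_c)+(\pi_c-\pi_{c^*}).$$
By (2.1), the first term equals $P_c-w_c/8$ on $S$ if $c$ is fathomed, and vanishes on $S$ otherwise. The second term belongs to $\mathcal B_{\ell+1}$. Hence
$$P=f_n+\sum_{\ell<n}(f_\ell-f_{\ell+1})$$
is a nonnegative combination of the functions $\mathbf 1_SB_{\ell+1,j}$.

Over all $P$, such a function is specified by one of $4Rn$ vectors $\sigma$, one of $n$ levels, and $(\log n)^{O(1)}$ further choices. Lemma 2.1 completes the proof. □

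### 4.2 Lower bound

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all $p\ge4$ and all sufficiently small $\epsilon$,*
$$\operatorname{lr}_p(\epsilon)\ge c\,\frac{(\log(1/\epsilon))^2}{(\log\log(1/\epsilon))^3}.$$

*Proof.* Let $n$ be the largest integer with $16\epsilon\le2^{-2n}$, and let $G$ be the grid of $2^n$ points. Suppose that an $\epsilon$-accurate relaxation has a formulation with $r-1$ inequalities. We may assume $r\le n^2$.

For $a,b\in G$, the coefficients of $(t-a)^2(t-b)^2$ have absolute sum at most $16$. So
$$S_{a,b}(t)=(t-a)^2(t-b)^2+16\epsilon$$
defines a valid inequality for the relaxation. By Farkas's lemma, it is a nonnegative combination of the $r-1$ slacks and the constant $1$. Lifting each point $(t,\dots,t^p)$ to the formulation gives
$$S_{a,b}(t)=\sum_{k=1}^r\alpha_k(t)\beta_k(a,b),\qquad\alpha_k,\beta_k\ge0.$$
Discard zero terms and scale so that $\max\beta_k=1$. Then $\alpha_k\le2$.

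Give $t$ the colour $\chi_k(t)=\lfloor\log\alpha_k(t)\rfloor$ if $\alpha_k(t)\ge2^{-3n}$, and one extra colour otherwise. Each colouring $\chi_k$ uses at most $3n+3$ colours.

Let $K$ be the least power of two with $K\ge16n$, and put $s=\lfloor n/(2\log K)\rfloor$. For $0\le j\le s$, a *$j$-cell* is the set of grid points in a node of length $K^{-j}$. Draw $t\in G$ and $j\in\{0,\dots,s-1\}$ uniformly and independently. Then draw $a$ uniformly from the $j$-cell of $t$. Define
$$Z=\{(k,\chi_k(t)):\ \chi_k\text{ does not take the value }\chi_k(t)\text{ on the }(j+1)\text{-cell of }a\}.$$

*(a) The set $Z$ is small on average.* Fix $k$. Let $\omega_j(t)$ be the fraction of $(j+1)$-cells within the $j$-cell of $t$ that miss the colour $\chi_k(t)$.

For a colour that occurs, descend through the cells, each time choosing uniformly among the subcells containing that colour. At the end choose a uniform point of the $s$-cell. A point $t$ of that colour is reached with probability $2^{-n}\prod_j(1-\omega_j(t))^{-1}$. Summing over points and colours gives
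$$\mathbb E_t\exp\Big(\sum_j\omega_j(t)\Big)\le3n+3.$$
By Jensen's inequality and summation over $k$,

$$\mathbb E|Z|\le r\ln(3n+3)/s.\tag{4.2}$$

*(b) The set $Z$ locates $t$.* Put $h=K^{-j}$ and suppose that $|t-a|\ge h/4$. Take any $b\in G$ with $|t-b|\ge h$. Choose $k$ with $\alpha_k(t)\beta_k(a,b)\ge S_{a,b}(t)/r$. Since $S_{a,b}(t)\ge h^2(t-b)^2/16\ge2^{-2n-4}$, we have $\alpha_k(t)\ge2^{-3n}$.

Let $t'$ be $b$ or any point in the $(j+1)$-cell of $a$. Since $16\epsilon\le(h/K)^4$,
$$S_{a,b}(t')\le\frac{5h^2(t-b)^2}{K^2}<\frac{S_{a,b}(t)}{2r}.$$
It follows that $\alpha_k(t')<\alpha_k(t)/2$, and so $\chi_k(t')\ne\chi_k(t)$. Thus $(k,\chi_k(t))\in Z$, and $b$ does not have this colour. Every point that has all the colours listed in $Z$ therefore lies at distance less than $h$ from $t$.

*(c) Counting.* The conditions $j\ge\lfloor s/2\rfloor$ and $|t-a|\ge h/4$ hold together with probability at least $1/4$. Put $\zeta=8r\ln(3n+3)/s$. By (4.2) and Markov's inequality, they hold together with $|Z|\le\zeta$ with probability at least $1/8$.

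At least one eighth of the points $t$ thus occur in triples satisfying all three conditions. By (b), the points occurring with one given set $Z$ form at most a fraction $K^{-\lfloor s/2\rfloor}$ of $G$. Counting the possible sets $Z$ gives
$$\big(r(3n+3)+1\big)^{\zeta}\ge K^{\lfloor s/2\rfloor}/8=2^{\Omega(n)}.$$
Hence $\zeta=\Omega(n/\log n)$. Since $s=\Theta(n/\log n)$, we obtain $r=\Omega(n^2/\log^3n)$. □

**Remark 4.3.** Inequality (1.1) transfers the upper bound of Theorem 4.1 to $\operatorname{lr}_p$, and the lower bound of Theorem 4.2 to $C_p(N)$. This proves both equalities in (iii) of the introduction.

## 5 Conclusion

All products of $p$ affine functions of one variable share an $\epsilon$-accurate linear relaxation of size polynomial in $p$ and $\log(1/\epsilon)$. On an equally spaced grid the relaxation is exact, so the corresponding cyclic polytope has extension complexity polynomial in its dimension and the logarithm of its number of vertices. In each fixed dimension $p\ge4$, the exponent of the logarithm is exactly two.

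The results concern one image variable and do not give small formulations for products in several independent variables. The constant in Theorem 3.4 is large, and we make no claim of practical efficiency. We leave open a deterministic construction, and whether the single bound $p^{O(1)}(\log N)^{2+o(1)}$ holds uniformly in $p$.
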